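# Gradient Projection with Step Size Below 1/L Does Not Oscillate on Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the gradient projection method for a cost with L-Lipschitz gradient on a closed convex set, when cost and set are globally subanalytic (for example, semialgebraic). For every constant step size below 1/L we prove that the iterates do not oscillate: given any globally subanalytic set, they eventually stay inside it or outside it. In particular, the set of active constraints changes only finitely often. The result needs no strict complementarity, constraint qualification, second-order condition, convexity of the cost, or rate of convergence. It is a discrete-time, constrained counterpart of the finiteness conjecture of Kurdyka and Moussu for gradient flows. A quadratic example shows that the threshold 1/L cannot be raised.**

## I. Introduction

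The method of Goldstein [1] and of Levitin and Polyak [2] minimizes a function $f$ over a closed convex set $Q\subset R^n$ by the iteration

$$x_{k+1}=P_Q[x_k-\alpha_k\nabla f(x_k)],\qquad x_0\in Q, \tag{1}$$

where $P_Q$ denotes projection. The standard assumption is

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|,\qquad x,y\in Q. \tag{2}$$

Bertsekas [3] showed that, for bound constraints, the active set stops changing near a minimum that satisfies strict complementarity and second-order sufficiency. The method then becomes steepest descent on a subspace, and one may switch to Newton's method.

This property has been extended to general constraints and to nonsmooth costs [4]–[6], again under a nondegeneracy condition. Without such a condition, Fadili, Malick, and Peyré [7] confine the iterates to a range of strata; see also [8] for degenerate primal-dual problems. Confinement of this kind still allows a degenerate constraint to enter and leave the active set forever.

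Whether such zigzagging occurs is a case of a wider question. Kurdyka and Moussu conjectured that a convergent trajectory of an analytic gradient flow enters and leaves any subanalytic set finitely often. This strengthens Thom's gradient conjecture, which was proved in [9], where the stronger conjecture is also stated. Proofs for flows have recently appeared, for analytic potentials [10] and for definable potentials [11]. For iteration (1), convergence of bounded sequences follows from the Kurdyka–Łojasiewicz inequality [12]. The theorems on flows do not apply to (1), whose steps have fixed size and whose projection is nonsmooth and may have unbounded curvature.

This paper proves the finiteness property for iteration (1), with globally subanalytic data and step size below $1/L$. Section II states the result and its consequences. Section III develops the tools, and Section IV shows that the step-size restriction is needed. The two long proofs are in the Appendix.

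The proof compares the iterates with a maximal field of non-oscillating sequences, in the spirit of Boshernitzan [13]. Its division into new scales and limits of successive approximations comes from the theory of Hardy fields, as does the exceptional case excluded near the end; see [14]. Lemma 3 is a version with parameters of Kurdyka's inequality [15].

## II. Non-Oscillation and the Active Constraints

We write *definable* for globally subanalytic [16]. This class contains all semialgebraic sets and functions, and all restrictions of analytic functions to compact subanalytic sets. A sequence $z_k\in R^m$ is *non-oscillating* if, for every definable set $A$, either $z_k\in A$ for all large $k$ or $z_k\notin A$ for all large $k$.

*Proposition 1:* Let $\psi_k:R^n\to R$ and $g_k:R^n\to R\cup\{+\infty\}$ be given by definable functions of $(k,x)$. Assume that $g_k$ is closed, proper, and convex, and that $\psi_k$ is strongly convex with Lipschitz gradient, with constants independent of $k$. Let

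$$\nabla\psi_k(x_k)\in\partial g_{k+1}(x_{k+1}), \tag{3}$$

and let $|x_k|$ grow at most exponentially. Then $(k,x_k,\dots,x_{k+m})$ is non-oscillating for every $m$.

*Corollary 1.1:* Let $Q$ be closed, convex, and definable. Let $f$ and $\nabla f$ be definable on $Q$ and satisfy (2). Let $\alpha_k$ be constant, or a definable function of $k$, with $0<\alpha_k\le\bar\alpha<1/L$. Then the conclusion of Proposition 1 holds for every sequence generated by (1).

*Proof:* Put $m_0=(1-\bar\alpha L)/2$, $M=4/m_0$, and $\phi_k=(1-m_0)|x|^2/2-\alpha_kf$. For $x,y\in Q$,

$$\phi_k(x)-\phi_k(y)-\langle\nabla\phi_k(y),x-y\rangle\ge \frac{m_0}{2}|x-y|^2\ge\frac1{2M}|\nabla\phi_k(x)-\nabla\phi_k(y)|^2 .$$

By [17], this inequality implies that the convex envelope of

$$\inf_{y\in Q}\{\phi_k(y)+\langle\nabla\phi_k(y),x-y\rangle+\tfrac M2|x-y|^2\}$$

has an $M$-Lipschitz gradient and agrees with $\phi_k$ to first order on $Q$. The envelope is definable. Add $m_0|x|^2/2$ to it to obtain $\psi_k$, and let $g_k$ equal $|x|^2/2$ on $Q$ and $+\infty$ elsewhere. Then (1) is (3). The growth condition follows from $|x_{k+1}-x_k|\le\alpha_k|\nabla f(x_k)|$. Q.E.D.

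If $f$ is analytic near $Q$ and the iterates are bounded, the corollary applies after intersecting $Q$ with a large ball. Proposition 1 also covers the proximal gradient method with constant step $\alpha<1/L$. For this, let (2) hold on $R^n$ and take $g_k=|x|^2/2+\alpha h$, where $h$ is a definable closed proper convex regularizer.

*Corollary 1.2:* Under the assumptions of Corollary 1.1, every real definable function of finitely many consecutive iterates is eventually monotone and of constant sign. In particular:

a) The active set of any finite family of definable inequality constraints is eventually constant. If the variables are matrices, so is the rank of $x_k$.

b) A bounded sequence converges to some $\bar x$. Unless it terminates, both $(x_k-\bar x)/|x_k-\bar x|$ and $|x_{k+1}-\bar x|/|x_k-\bar x|$ have limits.

*Proof:* Apply non-oscillation to the signs of the function and of its increment. Q.E.D.

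*Corollary 1.3:* Suppose in addition that $Q$ is a polyhedron and $\alpha_k=\alpha$. Then the method eventually coincides with steepest descent on the affine hull of one face. Suppose further that $x_k\to\bar x$ without termination and that $f$ is $C^2$ near $\bar x$. Then the ratio in b) tends to $1-\alpha\lambda$, where $\lambda$ is an eigenvalue of the Hessian at $\bar x$ restricted to that face.

*Proof:* The iterates eventually lie in the relative interior of one face, so $P_Q$ may be replaced by projection on its affine hull. Linearize at $\bar x$ and use both limits in b). Q.E.D.

The final active set may be smaller than the active set at $\bar x$. This already happens for $f(x)=x^2/2$ on $x\ge0$.

## III. Comparison Sequences and Rescaled Iterations

Statements about sequences refer to all large $k$ unless we say otherwise. We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\asymp B$ when both inequalities hold.

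We freely use definable choice, cell decomposition, generic smoothness, and piecewise monotonicity, all uniformly in families [16]. We also need four facts.

**F1** [18]. A definable set has a finite definable partition such that any two points of a piece are joined in that piece by a definable path of length at most $C$ times their distance.

**F2** (preparation [19]). The domain of a definable function $F(z,t)$, $t\in R$, has a finite definable partition on each piece of which

$$F=A(z)|t-\theta(z)|^{\gamma}\,U\big(A_1(z)|t-\theta(z)|^{\gamma_1},\dots,A_l(z)|t-\theta(z)|^{\gamma_l}\big).$$

The exponents are rational and the coefficients definable. The function $U$ is analytic and nonzero near a compact set containing its arguments.

**F3.** For a definable $F(t,y)$, $y\in R^d$, there is a definable family of closed nowhere dense sets $N_t$ off which $F(t,\cdot)$ is $C^2$ and

$$|\nabla_yF|\le C|F|/\operatorname{dist}(y,N_t).$$

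This follows by applying F2 to each coordinate. Moreover, for any definable family of nowhere dense sets, every ball of radius $R$ contains a point at distance at least $R/C$ from a given member [20]. These constants do not depend on $t$.

**F4** (Wilkie inequality [21]). Let $z_k\in R^N$ be non-oscillating, and let $F_0,\dots,F_N$ be definable and positive along it. Then $\prod F_i(z_k)^{\gamma_i}\asymp1$ for some rationals $\gamma_i$, not all zero.

### The Field of Comparison Sequences

Call a vector sequence $z$ *recursive* if it is non-oscillating and both $z_{k-1}$ and $z_{k+1}$ are definable functions of $z_k$. By Zorn's lemma, fix a maximal collection of recursive sequences that contains $z_k=k$ and whose finite concatenations are all non-oscillating. Let $H$ be the set of real sequences $F(z_k)$, with $F$ definable and $z$ such a concatenation.

Then $H$ is an ordered field closed under shifts, so its elements are eventually monotone. Its bounded elements have summable increments. A positive summable element is $o$ of every positive nonsummable one.

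An object is *$H$-definable* if it arises from a definable family by substituting finitely many elements of $H$ for parameters. An $H$-definable statement is eventually true or eventually false.

*Lemma 1:* Let $G_k$ be $H$-definable increasing homeomorphisms of $R$, or of $(0,\infty)$. Every solution of $z_{k+1}=G_k(z_k)$ lies in $H$.

*Proof:* For $c\in H$ with values in the domain, $G_k(c_k)-c_{k+1}$ has constant sign. Hence the sign of $z_k-c_k$ is monotone, and so eventually constant. By cell decomposition, $z$ is jointly non-oscillating with any elements of $H$. Together with the parameters of $G_k$ it forms a recursive sequence, and maximality applies. Q.E.D.

Thus $H$ contains all sequences $C^k$, and the partial sums and convergent tails of its elements. Under the assumptions of Proposition 1, the Appendix proves the following two statements. The second implies Proposition 1.

*Proposition 2:* For each $\hat x\in H^n$, either $x=\hat x$ eventually, or $(x_k-\hat x_k)/s_k$ converges to a nonzero vector for some positive $s\in H$.

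*Proposition 3:* The sequence $x$ belongs to $H^n$.

### Descent on a Moving Set

Let $Z_b$ be a definable family of nonempty subsets of a fixed ball, and let $\Phi_b:Z_b\to R$ be definable. The descending slope is

$$|\nabla\Phi_b|(u)=\limsup_{z\to u,\ z\in Z_b}\frac{[\Phi_b(u)-\Phi_b(z)]_+}{|u-z|},$$

and is zero at isolated points.

*Lemma 2:* There is a bounded definable map $\Theta$ with the following property. If $\epsilon>0$ and $\epsilon\ge|\Theta(b)-\Theta(b')|$, then each $u\in Z_b$ is within $\epsilon$ of a point of $Z_{b'}$.

*Proof:* We may partition the parameter set, since multiples of indicator functions can be included in $\Theta$. By induction on dimension, we may take it to be open and discard nowhere dense subsets.

Put $D(b,u)=\operatorname{dist}(u,Z_b)$. It is $C^1$ off a closed set whose slices at fixed $b$ are nowhere dense. Being 1-Lipschitz in $u$, it is continuous everywhere. For a smooth selection $u(b)$ of regular points and any direction $v$,

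$$|\partial_bD\,v|\le|d[D(b,u(b))]v|+|du\,v|. \tag{4}$$

By F3, the right side has a uniform bound somewhere in any given ball, for all selections in a definable family. Hence the set of gradients $\nabla_bD(b,\cdot)$ is bounded for generic $b$.

Choose $u_i(b)$ whose gradients form a basis of the span of this set, with at least half the largest possible volume. Every gradient is a combination of these with coefficients at most 2. Let $\Theta$ consist of the $u_i(b)$, the $D(b,u_i(b))$, and $b/\sqrt{1+|b|^2}$. Then (4) gives $|\partial_bD\,v|\lesssim|d\Theta\,v|$ at all regular points.

Apply F1 to the image of $\Theta$, and integrate along the resulting paths for almost every $u$. This gives $\sup_u|D(b,u)-D(b',u)|\lesssim|\Theta(b)-\Theta(b')|$. Finally rescale $\Theta$. Q.E.D.

We say that such an $\epsilon$ *controls* $\Theta$. Applied to graphs, the lemma also bounds $\sup|F_b-F_{b'}|$ for a bounded, uniformly Lipschitz definable family of maps on a fixed ball.

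*Lemma 3:* There are finitely many definable levels $c_j(b)$, and a bounded definable family of continuous nondecreasing functions $\Gamma_b$ on $R$, such that

$$\min_j|\Phi_b(u)-c_j(b)|\lesssim|\nabla\Phi_b|(u), \tag{5}$$

and $\dot\Gamma_b(\Phi_b(u))\ge1/|\nabla\Phi_b|(u)$ whenever $\Phi_b(u)$ is none of the $c_j(b)$.

*Proof:* Let $m(\lambda)$ be the infimum of the slope at level $\lambda$. A selection $\gamma(\lambda)$ of points at level $\lambda$ with slope at most $t$ has $|\dot\gamma|\ge1/t$ where it is differentiable. Curves in a bounded definable family have uniformly bounded length. Hence $m$ vanishes on no interval.

Where $0<m<\infty$, select $\gamma$ with slope at most $2m$ and put $\dot\Gamma_b=2\sum_i|\dot\gamma^i|$. Put $\dot\Gamma_b=0$ elsewhere. Piecewise monotonicity makes $\Gamma_b$ definable and bounded.

Choose the $c_j$ to include all exceptional levels, and so that $\dot\Gamma_b$ is monotone between them. Then $\dot\Gamma_b(\lambda)\min_j|\lambda-c_j|$ is bounded, which gives (5). Q.E.D.

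A *step* from $(b,u)$ to $(b',u')$ has a weight $\mu>0$, an error $\epsilon\in(0,1]$, and a length $\xi=|u'-u|$. It is required to satisfy, with a fixed constant $C$,

$$\Phi_{b'}(u')+\mu\xi^2/C\le\Phi_{b'}(z)+C\mu(|z-u|^2+\epsilon^2)\quad(z\in Z_{b'}),\qquad|\nabla\Phi_{b'}|(u')\le C\mu(\xi+\epsilon). \tag{6}$$

Suppose a step crosses a definable level $M$ upward, so that $\Phi_b(u)\le M(b)$ and $\Phi_{b'}(u')>M(b')$. Suppose also that $\epsilon$ controls the map of Lemma 2 for the sets $\{\Phi_b\le M(b)\}$. Then (6) and (5) give

$$\xi\lesssim\epsilon,\qquad\Phi_{b'}(u')-M(b')\lesssim\mu\epsilon^2,\qquad\min_j|M(b')-c_j(b')|\lesssim\mu\epsilon. \tag{7}$$

*Lemma 4:* Fix $\delta_0,C_1>0$ and a definable $\bar\mu(b)>0$. There are $\delta>0$ and a bounded definable $\Theta_0$ such that the following hold for steps whose errors control $\Theta_0$.

a) The number of consecutive steps with $\xi\ge\delta_0$ and $\epsilon\le\delta$ is bounded.

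b) For each definable $\eta(b)\in(0,1]$ there are bounded definable $G,\Theta_1$ such that

$$G(b',u')+\xi/C\le G(b,u)+C\eta(b')+|\Theta_1(b)-\Theta_1(b')|. \tag{8}$$

This holds whenever $\epsilon\le\eta(b')+\delta\xi$, $\mu\ge\bar\mu(b')/C_1$, and either $\mu\le C_1\bar\mu(b')$ or $\xi\ge\delta_0$.

*Proof:* Write $\lambda'=\Phi_{b'}(u')$. Suppose $\xi\ge\delta_0$, $\epsilon/\xi$ is small, and $z\in Z_{b'}$ is within $\epsilon$ of $u$. By (6), the distance from $z$ to $\{\Phi_{b'}\le\lambda'\}$ is at least a constant $\delta_1>0$.

For each $b$, consider all intervals $[\lambda,\Phi_b(z)]$ such that $z$ is at distance at least $\delta_1$ from $\{\Phi_b\le\lambda\}$. Disjoint intervals have $\delta_1$-separated points $z$, so boundedly many are pairwise disjoint. Hence there are finitely many definable levels $d_i(b)$ such that each interval contains one.

Apply Lemma 2 to the graph of the integer-valued function $\sum_i\operatorname{sign}(\Phi_b-d_i)$. It shows that each step in a) lowers this function. This proves a).

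For b), take the function $\Gamma_b$ of Lemma 3 for $\Phi_b(u)+\bar\mu(b)t^2$ on $Z_b\times[0,1]$. Add to it the functions $(\lambda-d_i)/\bar\mu$, truncated to $[-1,1]$. Include in $\Theta_0$ the map of Lemma 2 for the graph of $\Gamma_b\circ\Phi_b$. Define

$$G(b,u)=\int_{-\infty}^{\Phi_b(u)}\min\{\dot\Gamma_b(\lambda),\,1/(\bar\mu\eta)\}\,d\lambda .$$

This is definable and bounded, and it is a 1-Lipschitz function of $\Gamma_b(\Phi_b(u))$. Applying Lemma 2 to that function gives $\Theta_1$. We obtain $z\in Z_{b'}$ with

$$|z-u|\le\epsilon,\qquad G(b',z)\le G(b,u)+\epsilon+|\Theta_1(b)-\Theta_1(b')|.$$

Fix a large constant $K$, and suppose first that $\xi\le K\eta$. If $\mu\lesssim\bar\mu$, then (6) gives $\lambda'-\Phi_{b'}(z)\lesssim\bar\mu\eta^2$, and (8) follows. If $\xi\ge\delta_0$, then $\eta\gtrsim1$ and (8) is trivial.

Now suppose $\xi>K\eta$. Then $\epsilon/\xi$ is small and $\Phi_{b'}(z)-\lambda'\gtrsim\mu\xi^2$.

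- If $\mu\lesssim\bar\mu$, the points $(u',t)$ with $t\le\xi$ have slope $\lesssim\bar\mu\xi$. The integrand is therefore $\gtrsim1/(\bar\mu\xi)$ on an interval of length $\asymp\bar\mu\xi^2$ starting at $\lambda'$.
- If $\xi\ge\delta_0$, the interval $[\lambda',\Phi_{b'}(z)]$ contains some $d_i$ and has length $\gtrsim\bar\mu$.

In both cases $G(b',z)-G(b',u')\gtrsim\xi$. This proves (8) for small $\delta$. Q.E.D.

### Rescaling the Iteration

Given $\hat x\in H^n$, put $w=x-\hat x$. After translating and subtracting affine functions, $w$ satisfies (3) with $H$-definable data such that $\psi_k(0)=0$ and $\nabla\psi_k(0)=0$.

For scales $s,s'>0$, put

$$u=w_k/s,\quad u'=w_{k+1}/s',\quad\hat\psi(z)=\psi_k(sz)/s^2,\quad\hat\psi'(z)=\psi_{k+1}(s'z)/s'^2 .$$

Suppose $|\nabla\hat\psi(u)-\nabla\hat\psi'(u)|\le\epsilon$. Let $\Phi(z)=g_{k+1}(s'z)-ss'\hat\psi'(z)$, and let $D$ be the Bregman distance of $\hat\psi'$. The subgradient inequality gives

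$$\Phi(z)-\Phi(u')\ge ss'\,[D(u',u)-D(z,u)-\epsilon|z-u'|]. \tag{9}$$

This implies (6) with $\mu=ss'$.

*Lemma 5:* Let $s\in H$ be positive, with $w/s$ bounded.

a) The sequence $w_k/s_k$ has finite length.

b) For each positive nonsummable $\kappa\in H$ there is $c\in H$ with

$$\Big|g_k(w_k)-\frac{s_{k-1}}{s_k}\psi_k(w_k)-c_k\Big|\le s_{k-1}s_k\kappa_k .$$

*Proof:* Use (9) with $s=s_k$ and $s'=s_{k+1}$, on the part of a fixed ball where $\Phi$ is finite. All parameters lie in $H$. So one summable element of $H$ can serve as the error and control any finite list of maps $\Theta$. Summing (8) gives a).

By a) and (5), the level is infinitely often within $\mu\kappa/4$ of one fixed $c_j$. Choose $\tau\in(1/2,1)$ such that neither $\tau$ nor $-\tau$ is the limit of any ratio $(c_i-c_j)/(\mu\kappa)$. By (7), neither level $c_j\pm\tau\mu\kappa$ is crossed upward for large $k$. The level therefore stays between these two. Q.E.D.

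## IV. The Range of Step Sizes

Both Armijo rules of [3] accept their initial step $s$ whenever $s\le2(1-\sigma)/L$. Corollaries 1.1–1.3 therefore apply to these rules when $\sigma\le1/2$ and $s<1/L$. For larger steps the conclusion can fail.

*Example:* Let $0<\delta<1$, $Q=\{(x^1,x^2)\mid x^2\ge0\}$, $t=x^1+x^2$, and

$$f(x)=\frac1{2\alpha}\Big(|x|^2+\frac\delta2t^2\Big).$$

Then $\alpha L=1+\delta$ and $x-\alpha\nabla f(x)=-(\delta t/2)(1,1)$. If $t_k>0$, the constraint is active at $x_{k+1}$ and $t_{k+1}=-\delta t_k/2$. If $t_k<0$, it is inactive and $t_{k+1}=-\delta t_k$. For $t_0\ne0$ the iterates converge linearly, while the active set alternates forever.

## V. Conclusions

For globally subanalytic problems and constant step sizes below $1/L$, the gradient projection method settles on one active set without any nondegeneracy assumption. More generally, every definable quantity computed from consecutive iterates is eventually monotone.

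The proof gives no bound on the number of changes or on the time of the last one. It does not cover the endpoint $\alpha=1/L$, or step sizes produced by actual backtracking.

## Appendix

### Proof of Proposition 2

Center as in Section III, and put $r_k=(2\psi_k(w_k))^{1/2}\asymp|w_k|$. By Lemma 5, it suffices to find $s\in H$ with $0<\limsup r_k/s_k<\infty$. Suppose there is none, and that $w$ is not eventually zero.

The positive elements of $H$ then split into

$$H^+=\{s\mid r=o(s)\},\qquad H^-=\{h\mid\limsup r/h=\infty\}.$$

The growth assumption makes $H^+$ nonempty. Each element of $H^-$ is $o$ of each element of $H^+$.

A *neck* is a set $\{(k,r)\mid k\ge k_0,\ h^-_k<r<h^+_k\}$ with $h^-\in H^-\cup\{0\}$ and $h^+\in H^+$. The sequence visits every neck. By cell decomposition, an $H$-definable property of $(k,r)$ that holds somewhere in every neck holds throughout some neck. We shrink the neck as needed.

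On a small neck, the center $\theta$ in F2 satisfies $|\theta|<r/2$ or $|\theta|>2r$. This has two consequences. First, every $H$-definable $F$ satisfies $r|\partial_rF|\lesssim|F|$ on a neck, with a constant that is uniform in definable families. Second, for bounded $\Theta$, the difference $|\Theta(k,r)-\Theta(k+1,r')|$ is bounded by an expression

$$\epsilon=\eta_k+C\sum_i|m_i(k,r)-m_i(k+1,r')|. \tag{A1}$$

Here $\eta\in H$ is positive and summable. The $m_i$ are finitely many monomials $A_kr^\gamma$, with $A\in H$ and $\gamma\ne0$, which are arbitrarily small on small necks.

**Step 1: No long jumps.** For each $h\in H^-\cup\{0\}$ there is $\tilde h\in H^-\cup\{0\}$ such that no late iteration leads from $r>\tilde h$ to $r\le h$, or the reverse.

Suppose that for every $\tilde h$ there are infinitely many $k$ with $r_k>\tilde h_k$ and $r_{k+1}\le h_{k+1}$. Put $v_k=\nabla\psi_k(w_k)$. Then $\langle v_k,w_k\rangle\ge3c|v_k||w_k|$ for a constant $c>0$. By compactness, we may restrict these times so that $v_k/|v_k|$ is within $c$ of one unit vector $e$.

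Let $\bar h=Ch$ bound $|w|$ when $r\le h$, and define

$$\gamma_k=\inf\Big\{\frac{g_k(w)-\inf_{|z|\le\bar h_k}g_k(z)}{|w|}\ \Big|\ \langle e,w\rangle\ge2c|w|,\ |w|>2\bar h_k/c\Big\}.$$

At the chosen times, the subgradient inequality at $w_{k+1}$ gives $\gamma_{k+1}\ge c|v_k|/2$. For large $\tilde h$, the point $w_k$ is admissible in the infimum, and the subgradient inequality there gives $\gamma_k\le2|v_{k-1}|$.

Thus $\gamma\in H$. Since $\tilde h$ is arbitrary, the first bound shows that $(\gamma_{k+1})_k\in H^+$. Hence $r_{k-1}=o(\gamma_k)$, which contradicts the second bound.

For the reverse jump, use $w_{k+1}\in\partial g^*_{k+1}(v_k)$, exchange $v$ and $w$, and reverse time.

**Step 2: Radial rates.** For $b=(k,r)$, let

$$Z_b=\{u\mid2\psi_k(ru)=r^2,\ g_k(ru)<\infty\},\qquad\Phi_b(u)=g_k(ru).$$

Let $c_1<\dots<c_N$ be the levels of Lemma 3 on a neck, and put $\pi_j=\partial_rc_j$. We claim that on a neck

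$$|\nu-\pi_j|\lesssim|v-(\nu/r)\nabla\psi_k(w)|+|g_k(w)-c_j|/r \tag{A2}$$

whenever $2\psi_k(w)=r^2$, $v\in\partial g_k(w)$, and $\nu\in R$.

If (A2) fails with constant $K$, select violators definably in $(k,r,K)$. Along the selection,

$$|\partial_rw|\lesssim1,\qquad\langle\nabla\psi_k(w),\partial_rw\rangle=r,\qquad\partial_r[g_k(w)]=\langle v,\partial_rw\rangle .$$

Also $r|\partial_r(g_k(w)-c_j)|\lesssim|g_k(w)-c_j|$. The constants do not depend on $K$, so these relations give a contradiction for large $K$.

By (9), an iteration inside the neck from $r=r_k$ to $r'=r_{k+1}$ is a step of weight $\mu=rr'$. Write $\lambda'=g_{k+1}(w_{k+1})$, and evaluate $c_j,\pi_j$ at $(k+1,r')$. Then (5) and (A2) give

$$\min_j|\lambda'-c_j|\lesssim\mu(\xi+\epsilon),\qquad|r-\pi_j|\lesssim r(\xi+\epsilon)+|\lambda'-c_j|/r'. \tag{A3}$$

Fix $\delta_0$ small and $C_1$ large relative to these constants. Take $\epsilon$ of the form (A1), controlling the maps needed for each of the following:

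- inequality (9);
- estimate (7) at the midpoints $M_j=(c_j+c_{j+1})/2$;
- Lemma 4 with $\bar\mu=r'\pi_j$, or with $\bar\mu=1$ if $\pi_j\le0$.

**Step 3: Classes of levels.** Call $j$ *admissible* if, given any neck, $(k,\pi_j(k+1,r'))$ lies in it for all $(k+1,r')$ in some neck. For such $j$, let $\eta_j$ be the value of (A1) at $r=\pi_j$. If $j$ is not admissible, then $\pi_j/r\notin[1/2,2]$ for all steps in a small neck.

Call $M_j$ *open* if every neck contains a step that crosses it upward. For such a step, (7) and (A3) give $|r-\pi_j|\lesssim r\epsilon$ and $c_{j+1}-c_j\lesssim\mu\epsilon$. So $j$ is admissible, and $\epsilon\lesssim\eta_j$ because the monomials are small. Consequently, throughout a neck,

$$c_{j+1}-c_j\lesssim r'\pi_j\eta_j,\qquad|\pi_{j+1}-\pi_j|\lesssim\pi_j\eta_j .$$

In particular, $j+1$ is admissible and $\eta_{j+1}\asymp\eta_j$.

The midpoints that are not open divide the levels into *classes*. Inside a small neck, the class of the iterate never rises. Represent each class by one of its indices. An inadmissible index is alone in its class.

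**Step 4: Bounded total error.** Within an inadmissible class, (A3) forces $\xi\ge\delta_0$. Lemma 4a) then bounds the number of consecutive steps.

Within an admissible class $j$, put $e=\xi+\epsilon+\eta_j$. By (A3) and Step 3,

$$|r-\pi_j|/r+|\lambda'-c_j|/\mu\lesssim e. \tag{A4}$$

Let $\tau$ bound the monomials on the neck. Then $|m(k,r)-m(k,\pi_j)|\lesssim\tau e$ for each monomial $m$. Hence $\epsilon\le C\eta_j+C\tau\xi$, and Lemma 4b) applies with $\eta=C\eta_j$.

For each monomial, including those arising from $\Theta_1$, the quantity $m(k+1,r')-m(k,\pi_j)$ has constant sign on a neck. By telescoping, the sum of its absolute values over consecutive steps is at most $2\tau+C\tau\sum e$. Summing (8) now gives $\sum e\lesssim1+\tau\sum e$. For small $\tau$, the sum $\sum e$ is therefore bounded.

Fix a small $\delta_2>0$. Call a step *regular* if it stays in one admissible class and has $e\le\delta_2$. We have shown that each stay in the neck contains boundedly many other steps, and that $\sum e$ over its regular steps is bounded.

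**Step 5: The radial recursion.** Shrink the neck so that every class with a regular step has regular steps in every neck. For such a class $j$, every sphere of a neck contains a point $w$ with a subgradient $v$ such that

$$|g_k(w)-c_j|\lesssim\delta_2r\pi_j,\qquad|v-(\pi_j/r)\nabla\psi_k(w)|\lesssim\delta_2\pi_j. \tag{A5}$$

We may also require $w/r$ to lie within $\delta_2$ of one fixed vector.

It follows that $\pi_j$ is strictly increasing in $r$. Otherwise it is nonincreasing, and by admissibility it maps radii in $H^+$ into $H^-$, and radii in $H^-$ into $H^+$. The points (A5) at two such radii would have $\langle v_1-v_2,w_1-w_2\rangle<0$, contrary to convexity.

The ratio $\pi_j/r$ is also monotone on a neck. Extend $\pi_j$ to an increasing homeomorphism of $(0,\infty)$ by keeping this ratio constant outside the neck. In the variable $\log r$, either the resulting maps or their inverses are all 1-Lipschitz.

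Solving backward or forward accordingly, and using (A4), we obtain the following. Every run of regular steps stays within a fixed factor of an exact solution of

$$h_k=\pi_j(k+1,h_{k+1}). \tag{A6}$$

For an infinite run this follows by passing to a limit. The exact solution would then lie in $H$ by Lemma 1, contrary to our assumption.

Hence the sequence leaves the neck infinitely often. By Step 1, $H^-$ is nonempty.

**Step 6: Outward and inward passages.** Fix a large constant $D$. An *outward passage* over $h\in H^-$ is a run of regular steps from $r\le h/D$ to $r\ge Dh$, with all intermediate radii between these values. Inward passages are defined in reverse.

By Step 1, above any given element of $H^-$ we can place arbitrarily many bands $[h/D,Dh]$ so that no iteration reaches from one band to another. Infinitely many stays in the neck cross all of them upward and then downward. By Step 4, both crossings of at least one band are regular. Hence there are classes $i\le j$, and a cofinal set $\mathcal C\subset H^-$, such that each $h\in\mathcal C$ has infinitely many outward passages in class $j$ and inward passages in class $i$.

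Put $q_j=\pi_j(k+1,h_{k+1})/h_k$. We claim that $1-q_j$ is positive and nonsummable. Otherwise, multiply $\pi_j$ by $\max(1,1/q_j)$. This adds only a summable error in Step 5. Exact solutions of the new recursion cannot cross $h$ upward, so for large $D$ there are no late outward passages. In the same way, $q_i>1$.

Thus $i<j$, and $\Delta=c_j-c_i$ is positive and decreasing in $r$ on a neck. Moreover,

$$|\partial_r\Delta(k,h_k)|/h_{k-1}\ \text{ is nonsummable for all large }h\in\mathcal C. \tag{A7}$$

Convexity, applied between the points (A5) of the two classes, gives $\Delta\lesssim r\pi_j+\delta_2r\pi_i$. Since $r|\pi_i-\pi_j|\lesssim\Delta$, it follows that

$$\Delta\lesssim r\pi_j. \tag{A8}$$

Every late outward passage in class $j$ contains a step that ends at a level above $c_j-\Delta/3$. Otherwise (A4) gives $\Delta\lesssim\mu e$ along the passage, so that (A4) holds for $i$ as well. For large $D$, the preceding argument would then give $q_i<1$. Likewise, every late inward passage in class $i$ contains a step that ends below $c_i+\Delta/3$.

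**Step 7: Contradiction.** Let $s\in H^+$, let $\kappa\in H$ be positive and nonsummable, and take $c$ from Lemma 5b). Put

$$T(k,r)=c_j-\frac{s_{k-1}}{2s_k}r^2-c_k .$$

At the points just found we have, respectively,

$$T-\Delta/3\le s_{k-1}s_k\kappa_k,\qquad T-2\Delta/3\ge-s_{k-1}s_k\kappa_k .$$

The number of radii at which either inequality changes its truth value is bounded independently of $s,\kappa,c$.

Using Step 1, fix a larger number of elements of $\mathcal C$ whose passages lie in disjoint ranges of radii. Fix $h^*\in\mathcal C$ above all these ranges. In one range neither inequality changes its truth value, so both hold there. Since $\Delta$ decreases, $\Delta(k,h^*_k)\le6s_{k-1}s_k\kappa_k$.

As $\kappa$ is arbitrary, the sequence

$$A(s)_k=\Delta(k,h^*_k)/(s_{k-1}s_k)$$

is summable for every $s\in H^+$. By (A7), $A(h)$ is nonsummable for every $h\in H^-$. By (A8), $A(h^*)$ is bounded.

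We now use the Abel–Dini theorem. Multiplying a large $h\in H^-$ by the square root of the partial sums of $A(h)$ keeps it in $H^-$. Multiplying $s\in H^+$ by the fourth root of the tails of $A(s)$ keeps it in $H^+$. So both ends of a neck can be moved inward by factors that tend to infinity.

The function $r|\partial_r\Delta|$ is monotone on a neck, and its integral with respect to $\log r$ above $h^*$ is at most $\Delta(k,h^*_k)$. Hence on a smaller neck

$$r|\partial_r\Delta|\le\omega_k\,\Delta(k,h^*_k)$$

for some positive $\omega\in H$ that tends to zero.

The sequence $a_k=1-\omega_k/\omega_{k-1}$ is bounded and nonsummable, while $\omega a$ is summable. Consecutive terms of a bounded, positive, nonsummable element of $H$ have ratio tending to 1. Therefore $h=h^*(A(h^*)/a)^{1/2}$ satisfies $A(h)\asymp a$, and so $h\in H^-$. For all sufficiently large elements of $\mathcal C$, the sequence in (A7) is then $\lesssim\omega a$. This is a contradiction. Q.E.D.

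### Proof of Proposition 3

Suppose $x\notin H^n$. Let $\mathcal S$ be the set of positive $s\in H$ such that $x-\hat x^s=o(s)$ for some $\hat x^s\in H^n$. By Proposition 2, $|x-\hat x^s|\asymp\tilde s$ for some $\tilde s\in\mathcal S$, and $\tilde s=o(s)$.

Call a sequence *flat* if it is $o(s)$ for every $s\in\mathcal S$. A quantity attached to time $k+1$ is compared with $s_{k+1}$. By Proposition 2, no element of $H^n$ is at flat distance from $x$. We shall construct one, which is the desired contradiction.

Put $q^s_k=s_k/s_{k+1}$. If $\tilde s=o(s)$, then $q^{\tilde s}>q^s$.

**Step 1: Slow times.** Let $\xi^s$ be the increment length of $(x-\hat x^s)/s$. Call a sequence *negligible* if it is bounded by a constant times a finite sum of sequences $\xi^s$ and summable elements of $H$. The letter $e$ denotes any negligible sequence. By Lemma 5, it is summable.

Write $(x-\hat x^s)/s=\omega u$, where $\omega=\tilde s/s$ and $u$ has finite length. The sequence $1-\omega_{k+1}/\omega_k$ is nonsummable. Whenever it exceeds $|u_{k+1}-u_k|$, we have $\xi^s_k\lesssim\omega_k-\omega_{k+1}$. For any finitely many $s$ this happens simultaneously infinitely often, because a minimum of finitely many nonsummable positive elements of $H$ is nonsummable.

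Fix a nonprincipal ultrafilter containing all these sets of times. "For most $k$" refers to this ultrafilter. Each negligible sequence is, for most $k$, bounded by a summable element of $H$.

**Step 2: An approximating manifold.** For $H$-definable sets $Y_k$, compare $\operatorname{dist}(\hat x^s,Y)$ with $s$. This shows that $\operatorname{dist}(x,Y)$ is either flat or bounded below by an element of $\mathcal S$.

Choose $Y$ of least dimension $d$ at flat distance. Then $d>0$. Partitioning by tangent directions, we may take $Y_k$ to be the graph of a smooth map with bounded derivative over an open subset of a coordinate $d$-plane. Let $X_k(y)$ parametrize the graph, and let $y_k$ be the corresponding coordinates of $x_k$.

Let $N_k\subset R^d$ be $H$-definable and nowhere dense. The frontier of the graph, together with its part over $N_k$, has dimension below $d$, and so is not at flat distance. By lifting segments to the graph, we find $\rho\in\mathcal S$ such that the ball $B(y_k,\rho_k)$ lies in the domain of $X_k$ and misses $N_k$. It follows also that $x-X(y)$ is flat.

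Such a ball contains a point of $H^d$. Hence each $H$-definable property is eventually true or eventually false at $y_k$, with the same truth value on a ball of this kind.

A *germ* will mean an $H$-definable function on such balls. By F3, after reducing $\rho$, a scalar germ $F$ is $C^2$, has constant sign, varies by a factor $1+o(1)$, and satisfies

$$|\nabla F|\le|F|/\rho. \tag{A9}$$

Its value at $y_k$ is zero or asymptotic to an element of $H$.

Put $P_k=\nabla\psi_k\circ X_k$. The bounded germs $dX$ and $dP$ have limits $A$ and $B$. The matrix $S=dX^TdP$ is uniformly positive definite, by strong convexity. It is symmetric, as one sees by differentiating $\psi_k\circ X_k$ twice. Let the columns of a germ $E$ form an orthonormal basis of $(\operatorname{range}dP)^\perp$.

Fix a small $\sigma\in\mathcal S$ and closed $H$-definable balls $U_k$ of radius $\sigma_k$, centered within $o(\sigma_k)$ of $y_k$. We choose them so that $dX,dP,E$ have Lipschitz constants $o(1/\sigma_k)$ on $U_k$.

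From now on, a prime marks time $k+1$.

**Step 3: Uniformity in positive parameters.** Let $N_{k,t}$, $t\in(0,\infty)^l$, be $H$-definable and nowhere dense. We claim that there is $\rho\in\mathcal S$ with the following property. Every positive $t\in H^l$ can be *adjusted* to some $\tilde t\in H^l$, with $t\le\tilde t\le2t$, so that $B(y_k,\rho_k)$ misses $N_{k,\tilde t_k}$.

Consider the germ

$$\delta(y)=\min\Big\{\sigma,\ \inf_t\sup_{t\le\tilde t\le2t}\operatorname{dist}(y,N_{k,\tilde t})\Big\}.$$

Suppose it is flat. Then it is flat throughout a ball of some radius $R\in\mathcal S$. For $s\in\mathcal S$ with $s=o(\min(R,\sigma))$, select $t(y)$ at which the supremum is below $s$, definably also in $s$.

By F3, each coordinate of $t(y)$ varies by less than ten percent on some ball of radius $R/C$, with $C$ independent of $s$. All points of this ball are then within $s$ of a single set $N_{k,\tilde t}$. This contradicts F3.

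So $\delta$ is not flat, and the claim follows by choosing $\tilde t$ at a nearby point of $H^d$.

Thus definable selections that depend on positive parameters satisfy (A9), after adjustment, with $\rho$ independent of those parameters.

**Step 4: A predecessor map with flat error.** We construct a germ $\beta$ such that

$$y_k-\beta(y_{k+1})\ \text{ is flat.} \tag{A10}$$

Given $t>0$ and $y'$, consider the triples $(\beta,\bar p,\bar x)$ with

$$\beta\in U_k,\quad\bar p\in\partial g'(\bar x),\quad\bar x-X'(y')\in\operatorname{range}E(\beta),\quad|\bar x-X'(y')|\le t .$$

Select one that minimizes $|\bar p-P(\beta)|$. The minimum is attained if any triple exists, by closedness and compactness.

For a continuous matrix function $M=B+o(1)$, Brouwer's theorem gives a solution of

$$M(y')^T(x_{k+1}-X'(y'))=0 \tag{A11}$$

at flat distance from $y_{k+1}$. Taking $M=dP(y_k)$ shows that the actual iteration supplies a triple when $t\in\mathcal S$. Hence the minimum is flat.

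Let $(y,p,x)$ satisfy $y\in U_k$, $p\in\partial g'(x)$, $x-X'(y')\in\operatorname{range}E(\beta)$, and $|x-X'(y')|\le t$. We claim that, for a suitable $t\in\mathcal S$,

$$|y-\beta|\le C(|p-P(y)|+|\bar p-P(\beta)|). \tag{A12}$$

Select violators wherever they exist. Take $\rho$ from Step 3 and an adjusted $t=o(\rho)$. The function $V=g'(x)-g'(\bar x)-\langle\bar p,x-\bar x\rangle$ satisfies

$$0\le V\le2t|p-\bar p|,\qquad dV=\langle p-\bar p,dx\rangle-\langle d(\bar p-P(\beta)),x-\bar x\rangle .$$

The second relation uses $x-\bar x\perp\operatorname{range}dP(\beta)$. By (A9),

$$|A^T(p-\bar p)|=o(|p-\bar p|+|\bar p-P(\beta)|).$$

Since $A^TB$ is positive definite, this gives (A12) with $C$ depending only on $A$ and $B$. So there are no violators for that $C$.

Now solve (A11) with $M=dP(\beta(y'))$, and apply (A12) to the actual iteration. This gives (A10) at a point at flat distance from $y_{k+1}$.

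For each $s\in\mathcal S$, the map $\beta$ therefore stays within $s_k$ of an element of $H^d$ on a whole ball with radius in $\mathcal S$. This proves (A10). Together with (A9), it also shows the following for $J=d\beta$, and for any germ satisfying (A10):

$$\text{if }t\text{ is flat at time }k+1,\text{ then }|J|t\text{ is flat at time }k. \tag{A13}$$

**Step 5: A predecessor map with summable error.** Change $y_k$ by a flat amount so that $x_k=X_k(y_k)+E_k(y_k)w_k$. These coordinates are uniformly bi-Lipschitz within distance $o(\sigma)$ of $x_k$. Put $v_k=\nabla\psi_k(x_k)-P_k(y_k)$.

For $s\in\mathcal S$ with $s=o(\sigma)$, let $\hat y^s$ be the $y$-coordinate of $\hat x^s$, and put $\beta^s(y')=\hat y^s_k+q^s(y'-\hat y^s_{k+1})$. Lemma 2, applied to the rescaled coordinate maps, gives

$$|y_k-\beta^s(y_{k+1})|+|v_k-q^sv_{k+1}|\le s_ke_k,\qquad|dP(y_k)-dP'(y_{k+1})|\le e_k. \tag{A14}$$

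Fix one such $s$ and a summable $\eta\in H$ that bounds this $e$ for most $k$. Project $\beta$ on the ball of radius $s\eta$ about $\beta^s$. For most $k$ that ball contains $y_k$, so the germ $\beta$ changes by a flat amount. Besides (A10) and (A13), we now have

$$|y_k-\beta(y_{k+1})|\le\sigma_ke_k,\qquad\theta:=|dP(\beta)-dP'|\le e_k. \tag{A15}$$

Define

$$\hat g(y',w)=g'(X'+E'w)-\langle P(\beta),E'w\rangle,$$
$$\hat\psi(y',w)=\psi'(X'+E'w)-\psi'(X')-\langle P',E'w\rangle .$$

Consider a smooth selection $w(y')$, $p(y')\in\partial g'(X'+E'w)$. For a real $\nu$, put

$$v'=\nabla\psi'(X'+E'w)-P',\qquad\zeta=p-P(\beta)-\nu v' .$$

Differentiating, and using $dP'^TE'=0$, we get

$$d\hat g-\nu\,d\hat\psi=\langle p-\nu v',dX'\rangle+\langle\zeta,d(E'w)\rangle-\langle dP(\beta)J,E'w\rangle. \tag{A16}$$

Let $r'=(2\hat\psi(y_{k+1},w_{k+1}))^{1/2}$, which is flat. There are two cases.

*Case 1:* $r'\le h_{k+1}$ for most $k$, for some flat $h\in H$. Put $t=h_{k+1}$ and $\nu=h_k/h_{k+1}$, with $\nu=0$ if $h=0$. Consider $V=\hat g-\nu\hat\psi$ on $\{2\hat\psi\le t^2\}$.

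*Case 2:* There is no such $h$. Consider $V=\hat g$ on $\{2\hat\psi=t^2\}$, with $t$ as a parameter. In this case, a *neck* is a range of $t$ between a nonnegative flat element of $H$ and an element of $\mathcal S$. Every neck contains $r'$ for most $k$. As before, a definable property that holds somewhere in every neck holds throughout some neck.

In both cases the slope of $V$ is at most $|E'^T\zeta|$. Lemma 3, after rescaling by $t$, gives levels $c_j(y',t)$ with $\min_j|V-c_j|\lesssim t|E'^T\zeta|$.

We claim that there is $R\in\mathcal S$ such that, at $y'=y_{k+1}$,

$$|dX'^T(p-\nu v')-\nabla c_j|\le\frac{|V-c_j|+t|E'^T\zeta|}{R}+Ct\Big(\frac{|\zeta|}{\sigma'}+\theta|J|\Big). \tag{A17}$$

This is to hold for all admissible $w,p$. In Case 2 it is to hold for all $\nu$, and for all $t$ in a neck.

To prove it, select violators, treating $R$ as a positive parameter, and $t$ also in Case 2. Step 3 gives a radius $\rho$ independent of these parameters. A violator for $R$ remains one for larger $R$, so adjustment is harmless. Along the selection, the left side of (A16) equals $dV$. Now apply (A9) to $w$ and to $V-c_j$. For $R=o(\rho)$, identity (A16) gives (A17), a contradiction.

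Apply (A17) to the actual iteration, for a given small $s\in\mathcal S$. In Case 2, take $t=r'$ and $\nu=q^s$. In both cases, for most $k$,

$$|v_k-\nu v_{k+1}|\le s_ke_k .$$

In Case 1 this follows from (A14) and from $|\nu-q^s|h_{k+1}=s_k|h_k/s_k-h_{k+1}/s_{k+1}|$.

Since $\zeta=P(y_k)-P(\beta)+v_k-\nu v_{k+1}$, relations (A10) and (A15) give

$$|\zeta|\le\sigma_ke_k,\qquad|E'^T\zeta|\le s_ke_k .$$

Also $tq^\sigma\le s_k$, and $t|J|\le s_k$ by (A13). So the right side of (A17) is at most $s_ke_k$ for some $j$.

Using (A14) once more, we obtain a summable $\eta^s\in H$ with

$$|dX'^TP(\beta^s)-\nabla c_j(y_{k+1},t)|\le s_k\eta^s_k. \tag{A18}$$

This is a definable inequality. It therefore holds for all large $k$, and in Case 2 on a neck that depends on $s$. One index $j$ serves for arbitrarily small $s$, and hence for all small $s$, by (A14).

In Case 1, put $F=\nabla c_j$. In Case 2, we remove $t$ one component at a time.

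Let $\varphi(t)$ be a component of $\nabla c_j$. On a fixed neck, F2 shows that $|t\dot\varphi|$ is zero or comparable to a monomial $A_kt^\gamma$. We have $\gamma\ne0$. Otherwise a difference of values of $\varphi$ would be comparable to a logarithm over a range of unbounded logarithmic length, which F2 excludes.

Define the corresponding component of $F$ as the value of $\varphi$ at the lower end of the neck if $\gamma>0$, and at the upper end otherwise. Its distance from $\varphi(t)$ is $\lesssim|\varphi(t)-\varphi(t/2)|$. By (A18), this is $\lesssim s_k\eta^s_k$ on a smaller neck.

So in both cases (A18) holds, up to a constant, with the germ $F$ in place of $\nabla c_j$. In Case 2, apply Step 3 and (A9) to $F-\nabla c_j(\cdot,t)$. For one sufficiently small $s$, this bounds the antisymmetric part of $dF$ by $Cq^s\eta^s$. In Case 1 that part is zero.

Finally, redefine $\beta(y')\in U_k$ as the solution of

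$$dX'(y')^TP(\beta)=F(y'). \tag{A19}$$

It exists and is unique near $y_{k+1}$, because the left side has derivative $A^TB+o(1)$ in $\beta$. By (A14) and (A18), the errors $f_k=y_k-\beta(y_{k+1})$ satisfy

$$\sum_k|f_k|/s_k<\infty\qquad\text{for every }s\in\mathcal S. \tag{A20}$$

**Step 6: The derivative of $\beta$.** By (A14) and (A20), the germ $dX'^TdP(\beta)-S'$ is summable. Differentiate (A19). On a ball with radius in $\mathcal S$, for a summable $\eta\in H$ and one $s^0\in\mathcal S$, we get

$$J=(I+O(\eta))\,W\Lambda W^{-1}+O(\eta q^{s^0}). \tag{A21}$$

Here $W\Lambda W^{-1}$ diagonalizes $S'^{-1}$ times a symmetric matrix. Thus $\Lambda=\operatorname{diag}(\lambda_i)$ is real, and $W,W^{-1}$ are bounded germs.

We show that $\lambda_i\ge-q^s/2$ for small $s$. The actual iteration shows that there are pairs $p\in\partial g'(x)$ with $|p-P(\beta)|\le s_k$ and $|x-X'|\le s_{k+1}$. Select such pairs with these two bounds as parameters. By Step 3, for small $s$,

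$$dp=dP(\beta)J+o(q^s),\qquad dx=dX'+o(1).$$

Monotonicity of $\partial g'$ gives $\langle dp\,a,dx\,a\rangle\ge0$ for every $a$. Taking $a$ to be a column of $W$ proves the assertion.

Let $I_+$ consist of the indices with $\lambda_i>q^s$ for all $s\in\mathcal S$. For the other indices, $\lambda_i\le q^s$ on one fixed ball for all sufficiently small $s$. We claim that for $i\in I_+$ the inequality $\lambda_i\ge q^s$ also holds on a ball whose radius does not depend on $s$.

Write $\lambda=\lambda_i$. We may assume $\nabla\lambda\ne0$. Choose $\ell\in H$ with $\ell\asymp|\nabla\lambda|/\lambda$, and put $\kappa^s=1-q^s/\lambda$.

The sequence $\kappa^s$ is nonsummable, since it exceeds $1-q^s/q^{\tilde s}$ for $\tilde s=o(s)$. By (A9) for $\lambda-q^s$, we have $\kappa^s\asymp\ell D(s)$ for some $D(s)\in\mathcal S$. The claim holds if all the $D(s)$ are bounded below by one element of $\mathcal S$.

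Suppose they are not. Then $\ell\tilde s$ is nonsummable for every $\tilde s\in\mathcal S$. Given $s$, choose $\tilde s=o(s)$ with $\kappa^{\tilde s}=o(\kappa^s)$. Then $1-q^s/q^{\tilde s}\asymp\kappa^s$. By telescoping, $(\tilde s/s)\kappa^s\asymp\ell\tilde sD(s)/s$ is summable. Hence $D(s)=o(s)$ for every $s$.

Put $s^{m+1}=D(s^m)$. For $m\ge1$, the increments of $\log(s^m/s^{m+1})$ are comparable to $\kappa^{s^m}$. Therefore

$$\log(s^{m+1}/s^{m+2})=o\big(\log(s^m/s^{m+1})\big). \tag{A22}$$

Let $z$ be a recursive sequence containing the parameters of $\beta,\lambda,\ell,s^0$. We show by induction that each $s^m$ is comparable to a definable function of $(z_k,y_k)$.

Suppose $s^m\asymp M_k(y_k)$, and put $\tilde q=M_k(\beta(y_{k+1}))/M_{k+1}(y_{k+1})$. By (A9) and (A20), the partial products of $\tilde q/q^{s^m}$ are bounded above and below. Since $\tilde q/q^{s^m}-1$ has constant sign, it is summable, and so is $o(\kappa^{s^m})$. Hence $(1-\tilde q/\lambda)/\ell\asymp s^{m+1}$, which completes the induction.

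By (A22), no nontrivial product of powers of the ratios $s^m/s^{m+1}$, $m\ge1$, is comparable to 1. This contradicts F4 and proves the claim.

**Step 7: An exact solution.** Fix $s^*\in\mathcal S$ so small that the conclusions of Step 6 hold on $B(y_k,s^*_k)$, for $s=s^*$ and for each $s=o(s^*)$. We also require $W$ and $W^{-1}$ to be $1/s^*$-Lipschitz there.

Let $\|\cdot\|$ denote the supremum plus the total variation of a sequence. On a finite interval $[k_0,N]$, consider paths $\tilde y$ with $\|(\tilde y-y)/s^*\|\le\delta$. By Lemma 2 and (A14), the total variation of $W_k(\tilde y_k)$ is small when $\delta$ is small and $k_0$ is large.

Along such a path, consider the linear problem

$$a_k=J(\tilde y_{k+1})a_{k+1}+f_k. \tag{A23}$$

We require the components of $W^{-1}a$ in $I_+$ to vanish at $k_0$, and the others to vanish at $N$.

Put $Y=W^{-1}a/s$. By (A21), each component satisfies

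$$Y^i_k=\nu^i_kY^i_{k+1}+\phi^i_k,\qquad|\phi_k|\lesssim|f_k|/s_k+(\eta_k+|W_{k+1}-W_k|)(|Y_k|+|Y_{k+1}|).$$

From some time $k_1(s)$ on, $\nu^i_k\ge1$ for $i\in I_+$, and $-1/2\le\nu^i_k\le1$ otherwise. We may take $k_1(s^*)=k_0$.

Sum the first kind of equation forward and the second kind backward. This bounds both $\sup|Y^i|$ and $\sum|\nu^i_k-1||Y^i_{k+1}|$ by a constant times the boundary value plus $\sum|\phi^i_k|$. Absorbing the small terms, we obtain on $[k_1,N]$

$$\|a/s\|\lesssim|(Y^i_{k_1})_{i\in I_+}|+\sum_{k\ge k_1}|f_k|/s_k. \tag{A24}$$

For $s=s^*$ the first term vanishes. So the square system (A23) has a unique solution $a(\tilde y)$, continuous in $\tilde y$. By (A20), $\|a/s^*\|<\delta$ if $k_0$ is large.

Starting from $\tilde y=y$, solve $d\tilde y/d\tau=-a(\tilde y)$ for $0\le\tau\le1$. The path remains in the allowed set, and

$$\tilde y_k-\beta(\tilde y_{k+1})=(1-\tau)f_k .$$

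At $\tau=1$ it is an exact solution. For every $s\in\mathcal S$ with $s=o(s^*)$, estimate (A24) gives $|\tilde y_k-y_k|\le C_ss_k$, with $C_s$ independent of $N$. Letting $N\to\infty$ along a subsequence, we obtain an infinite solution of $\tilde y_k=\beta(\tilde y_{k+1})$ at flat distance from $y$.

By Step 2, $\tilde y$ is jointly non-oscillating with all elements of $H$. The matrix $J$ is invertible, since otherwise $\tilde y_k$ would lie in an $H$-definable nowhere dense set. So $\tilde y_{k+1}$ is one of boundedly many regular preimages of $\tilde y_k$ under $\beta$. Its lexicographic position among them is a germ, and is therefore eventually constant.

Thus $\tilde y$, together with the parameters of $\beta$, is recursive. By maximality, $\tilde y\in H^d$. Then $X(\tilde y)\in H^n$ is at flat distance from $x$, a contradiction. Q.E.D.
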